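\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}

\title{Global convergence of two-level training for deep univariate\\ ReLU networks with frozen breakpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the expressivity of a deep univariate ReLU network can be reached by training. We use a two-level method. The first level places the breakpoints, and we show that an equidistribution loss turns each inner layer into a sawtooth. The second level trains the weights of all layers together, within a structured family in which some weights are shared and a large gain holds the breakpoints in place. This problem is non-convex. We prove that all of its second-order critical points are accurate, provided that at each scale the local shapes of the target are close to a low-dimensional space which the next mesh resolves. Gradient flow converges to such a point from almost every initialisation. For fixed depth $L\ge2$ and targets in $H^{2L}$, the trained network of width $W$ has $L_2$ error $\mathcal O(W^{-2L})$. No ReLU network of that depth has a better order on a non-affine target. We obtain the same order for $x^\alpha$ with graded knots, and convergence which is exponential in the depth for analytic targets and for a family of self-similar targets. The flow can need a time of order at least $W^{2L-2}$. With a preconditioner made of small Gram matrices, $L$ gradient steps from a suitable random start reach the same accuracy in mean square.
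\end{abstract}

\section{Introduction}

\subsection{Overview}

A ReLU neural network (NN) with one input and $L$ hidden layers of width $W$ is a linear spline with at most $(W+1)^L$ pieces \cite{DHP}. A free knot spline (FKS) with this many pieces approximates a smooth function with an error of order $W^{-2L}$. The network has far fewer parameters than the spline, and it is not clear that an optimiser can find values for them which give this accuracy.

For $L=1$, Appella, Arridge, Budd, Deveney and Kreusser \cite{A} proposed a method with two levels. They place the breakpoints by equidistribution, and then find the weights in a well-conditioned spline basis. They report that standard training remains poor with two hidden layers, and leave the deep case open. Their argument does not carry over directly. With fixed knots the shallow problem is linear, whereas a deep network depends on its weights through products of $L$ factors.

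In this paper we extend the method to every depth. The main point is that, with suitably placed breakpoints, the non-convex problem for the weights has no bad local minima for smooth targets.

\subsubsection{Expressivity and training of deep networks}

Compositions of sawtooth functions underlie the depth separation of Telgarsky \cite{T} and the exponential approximation rates for polynomials, analytic functions and self-similar functions \cite{Y,OSZ,DDFHP}. Sharp rates on H\"older classes, with consequences for empirical risk minimisers, are given in \cite{Nag}. These results construct the weights, or assume that a global minimiser is available.

Much less is known about training. At a standard initialisation the expected number of breakpoints is only proportional to the number of neurons \cite{HR}. Adcock and Dexter \cite{AD} obtain exponential rates by training the output layer on top of hidden layers which are built by hand to emulate polynomials. Greedy growth \cite{FO} and a parametrisation by triangle waves \cite{MHL} give high accuracy in experiments. Gradient descent has been shown to separate two hidden layers from one in high dimension \cite{SL}. Malach and Shalev-Shwartz \cite{MS} give evidence that it can exploit depth only when coarse approximations of the target are already informative. The hypothesis of our main theorem is a condition of this kind. Recent work on equidistribution \cite{Wel}, conditioning \cite{LMX} and the removal of spurious minima by skip connections \cite{Z} concerns shallow networks.

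\subsubsection{Gated networks and tensor trains}

A ReLU NN with a frozen activation pattern is a gated linear network \cite{FMS,SSL}. With sawtooth gates it is a tensor train \cite{O} in the digits of the input, and smooth functions are known to have low rank in this format \cite{K,AN}. We use this correspondence throughout. We also use the idea of varying two neighbouring factors together, which comes from the density matrix renormalisation group method (see \cite{HRS}), and the absence of spurious minima in matrix factorisation \cite{BH}. For the Tucker format, with an exactly representable target and a regulariser, all local minima are global \cite{FG}.

Low rank alone does not give our result, as Example~\ref{ex:bad} shows. The new step is to use the relation between consecutive scales of the target to pass from optimality in each pair of layers to accuracy of the whole network.

\subsection{Contributions}

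We define a family of deep ReLU NNs whose weights can be varied without changing the activation pattern at the quadrature points. Our main result, Theorem~\ref{thm:main}, bounds the error at \emph{every} second-order critical point of the loss on this family. Theorem~\ref{thm:flow} shows that gradient flow on all layers converges to such a point from almost every starting value, with no assumption that the weights stay near that value.

To describe the accuracy, let $E_j(u)$ be the $L_2$ distance from the target $u$ to the piecewise polynomials of degree at most $j$ on the mesh of the first layer. Suppose that each layer has at most $N$ cells, that those of the later layers have length at most $h\le1/(2m^2)$, and that the width is $2mN$, where $m\ge2$. In the limit of large gain, the trained function $y$ satisfies
\begin{equation}\label{eq:intro}
\|u-y\|\le 2m^4h^{2L-2}E_1(u)+3\sqrt L\,E_m(u).
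\end{equation}
Thus each further layer improves on the linear spline by a factor $h^2$, until the accuracy of a spline of degree $m$ is reached. For fixed $L$, $u\in H^{2L}$ and quasi-uniform meshes this gives the optimal order $W^{-2L}$. To our knowledge, training from a random start has not previously been shown to reach this order at arbitrary depth.

We also show that the ill-conditioning found in \cite{A} grows with the depth, and we remove it with an explicit preconditioner.

These results concern the structured family of Section~\ref{sec:net}. We make no claim about training an unconstrained network from a default initialisation.

\subsection{Outline}

Section~\ref{sec:net} defines the networks, and Section~\ref{sec:knots} treats the breakpoints. In Section~\ref{sec:land} we prove the main theorem. Sections~\ref{sec:flow} and~\ref{sec:cond} cover the gradient flow and its conditioning. Section~\ref{sec:rates} derives rates for particular targets. We give generalisations in Section~\ref{sec:gen} and conclusions in Section~\ref{sec:conc}.

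\section{Deep ReLU NNs as splines with frozen breakpoints}\label{sec:net}

Throughout, $L\ge2$. We write $L_2=L_2(0,1)$, with norm $\|\cdot\|$. The orthogonal projection onto a subspace $X$ is $P_X$, and $\cP_m$ is the space of polynomials of degree at most $m$. Matrices carry the Frobenius norm, and $X^+$ is the pseudo-inverse of a matrix $X$.

\subsection{Folds and their knots}

For $\ell=1,\dots,L$ let $\Delta_\ell$ be a mesh $0=k_{\ell,0}<\dots<k_{\ell,n_\ell}=1$, with $n_\ell\le N$ cells of lengths $p_{\ell,i}$. Its \emph{fold} $\tau_\ell$ is a continuous linear spline whose values at the knots alternate between $0$ and $1$. Set
\[
z_0=x,\qquad z_\ell=\tau_\ell(z_{\ell-1}),
\]
and let $i_\ell$ be the index of the cell of $\Delta_\ell$ containing $z_{\ell-1}$. The intervals on which $(i_1,\dots,i_\ell)$ is constant are the \emph{cells of level $\ell$}. Each is mapped affinely onto $[0,1]$ by $z_\ell$. Hence, if $x$ is uniformly distributed, then $i_1,\dots,i_\ell,z_\ell$ are independent and $z_\ell$ is uniformly distributed.

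Let $H_\ell$ and $S_\ell$ be the piecewise constant and the piecewise affine functions on the cells of level $\ell$, with no continuity imposed. Put $H_0=\R$ and $S_0=\{0\}$. By independence, the rule $(a\otimes f)(x)=a(x)f(z_\ell(x))$ identifies the Hilbert spaces
\begin{equation}\label{eq:tensor}
L_2=H_\ell\otimes L_2,\qquad S_\ell=H_\ell\otimes\cP_1\quad(\ell\ge1).
\end{equation}
Let $G_1=S_1$. For $\ell\ge2$ let $G_\ell$ consist of the piecewise affine functions on $\Delta_\ell$ which are orthogonal to $\cP_1$. These are the multiwavelet spaces of Alpert \cite{Al}, and
\begin{equation}\label{eq:detail}
H_{\ell-1}\otimes G_\ell=S_\ell\ominus S_{\ell-1}.
\end{equation}

\subsection{The weights}

\begin{definition}[Deep spline]
Let $r\ge1$ be the number of channels, and put $r_0=1$ and $r_\ell=r$ for $\ell\ge1$. The weights $\theta$ are matrices $A_\ell(i)\in\R^{r\times r_{\ell-1}}$, for $1\le\ell<L$ and $1\le i\le n_\ell$, and functions $g_\ell\in(G_\ell)^{r_{\ell-1}}$, for $1\le\ell\le L$. The \emph{deep spline} $y=y(\cdot,\theta)$ is given by
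\begin{equation}\label{eq:model}
a_0=1,\qquad a_\ell=A_\ell(i_\ell)\,a_{\ell-1},\qquad
y_\ell=a_{\ell-1}\cdot g_\ell(z_{\ell-1}),\qquad y=\sum_{\ell=1}^Ly_\ell .
\end{equation}
\end{definition}

There are $\mathcal O(LNr^2)$ weights, and $y$ has up to $N^L$ pieces. By \eqref{eq:detail} the terms $y_\ell$ are mutually orthogonal. For a target $u\in L_2$ we use the loss
\[
\cL(\theta)=\tfrac12\|y(\cdot,\theta)-u\|^2,
\]
which is a polynomial in $\theta$. Gradients are taken in the norm
\[
\|\theta\|^2=\sum_\ell\|A_\ell\|^2+\sum_\ell\|g_\ell\|^2,\qquad \|A_\ell\|^2=\sum_ip_{\ell,i}\|A_\ell(i)\|^2 .
\]

\subsection{Relation with the ReLU representation}

On cell $i$ of $\Delta_\ell$ write $\tau_\ell(z)=\alpha+\beta z$ and $g_\ell(z)=g^0+g^1z$. The vector $\xi_\ell=(a_\ell,\,z_\ell a_\ell,\,y_1+\dots+y_\ell)$ then satisfies
\[
\xi_0=(1,x,0),\qquad \xi_\ell=T_{\ell,i_\ell}\,\xi_{\ell-1},\qquad
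T_{\ell,i}=\begin{pmatrix}A_\ell(i)&0&0\\ \alpha A_\ell(i)&\beta A_\ell(i)&0\\ (g^0)^T&(g^1)^T&1\end{pmatrix}.
\]
For $\ell=L$ we keep only the last row. Put $T_{\ell,0}=0$. Given a \emph{gain} $M>0$, define $\xi_0^M=\xi_0$ and
\begin{equation}\label{eq:relu}
\xi^M_\ell=\sum_{i=1}^{n_\ell}\Big[\ReLU\big(M(z_{\ell-1}-k_{\ell,i-1})+(T_{\ell,i}-T_{\ell,i-1})\xi^M_{\ell-1}\big)-M\ReLU(z_{\ell-1}-k_{\ell,i-1})\Big],
\end{equation}
where a scalar is added to each component of a vector. The value $z_\ell$ is an affine function of the neurons $\ReLU(z_{\ell-1}-k_{\ell,i-1})$. Hence $y^M:=\xi_L^M$ is the output of an ordinary feed forward ReLU NN with $L$ hidden layers and width at most
\begin{equation}\label{eq:width}
W=(2r+2)N .
\end{equation}
Its weights and biases are affine functions of $\theta$. The differences $T_{\ell,i}-T_{\ell,i-1}$ play the part of the tri-diagonal map from spline weights to ReLU coefficients in \cite{A}.

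For a continuous target we train this network on the quadrature loss
\[
\cL^M(\theta)=\frac12\sum_J\frac{|J|}2\sum_{\pm}\big(y^M(x_J^\pm,\theta)-u(x_J^\pm)\big)^2 ,
\]
where $J$ runs over the cells of level $L$ and $x_J^\pm$ are the two Gauss points of $J$. Let $\Pi u\in S_L$ interpolate $u$ at these points.

\begin{lemma}\label{lem:relu}
Fix the meshes and a bounded set of weights. On this set $\|y^M-y\|=\mathcal O(M^{-1/2})$. For continuous $u$ and all sufficiently large $M$, we have $\cL^M=\frac12\|y-\Pi u\|^2$ on the whole set.
\end{lemma}

\begin{proof}
The number $\ReLU(Ms+w)-M\ReLU(s)$ has modulus at most $|w|$, and it equals $w\,1_{s>0}$ if $M|s|>|w|$. By the first fact and induction, all components of $\xi^M_\ell$ and of $(T_{\ell,i}-T_{\ell,i-1})\xi^M_{\ell-1}$ are bounded by a constant $K$ which is independent of $M$, $x$ and $\theta$.

Suppose that $|z_{\ell-1}(x)-k_{\ell,i}|>K/M$ for all $\ell$ and $i$. By the second fact \eqref{eq:relu} telescopes, and $y^M(x)=y(x)$. Each $z_{\ell-1}$ is uniformly distributed, so the remaining points $x$ have measure $\mathcal O(1/M)$. For large $M$ they include no Gauss point. Finally, the Gauss rule integrates $(y-\Pi u)^2$ exactly.
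\end{proof}

It therefore suffices to study $\cL$ for an arbitrary target.

\section{Finding the breakpoints using equidistribution}\label{sec:knots}

The first mesh $\Delta_1$ can be adapted to the target as in \cite{A}. We now show that the folds of the inner layers arise from the same principle.

Let an inner layer apply any continuous linear spline $\tau:[0,1]\to[0,1]$, and let the next layer have knots of spacing $h$. Their preimages have local spacing $h/|\tau'|$. For a target of constant curvature, the interpolation loss of \cite[Section 5]{A} is then approximately proportional to
\begin{equation}\label{eq:J}
\cL_I(\tau)=\int_0^1|\tau'|^{-4}\,dz=\sum_{i=1}^N\frac{p_i^5}{|w_i-w_{i-1}|^4}.
\end{equation}
Here $p_i>0$ are the cell lengths of $\tau$, and $w_i\in[0,1]$ are its nodal values, with $w_i\ne w_{i-1}$. We take \eqref{eq:J} as the loss of the first level.

\begin{lemma}[Equidistribution produces folds]\label{lem:fold}
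Fix the signs of the differences $w_i-w_{i-1}$, and let $n$ be the number of maximal runs of equal sign. On this convex set $\cL_I$ is convex in $(p,w)$. The minimum is attained, and every local minimiser represents a fold on the uniform mesh with $n$ cells.
\end{lemma}

\begin{proof}
The function $p^5/q^4=q(p/q)^5$ is convex for $p,q>0$, which gives the convexity. The spline $\tau$ has $n$ monotone pieces and takes values in $[0,1]$, so $\int|\tau'|\le n$. By Jensen's inequality,
\[
\cL_I(\tau)\ge\Big(\int_0^1|\tau'|\,dz\Big)^{-4}\ge n^{-4}.
\]
Equality holds exactly when $|\tau'|=n$ and each monotone piece covers $[0,1]$. Such a spline exists with the given signs, by inserting redundant knots in the uniform fold.
\end{proof}

If the initial nodal values are independent and uniform, then $n$ has mean $1+2(N-1)/3$. By the bounded differences inequality, $n\ge N/2$ except with probability exponentially small in $N$. After the redundant knots are removed, the first level therefore gives folds with cells of length at most $2/N$.

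In the rest of the paper the meshes are arbitrary unless we say otherwise.

\section{Training the weights: the critical points of the loss}\label{sec:land}

\subsection{The main theorem}

Let $u_\ell$ be the component of $u$ in $S_\ell\ominus S_{\ell-1}$, and let $u_{>\ell}=u-P_{S_\ell}u$. By \eqref{eq:tensor}, $u_{>\ell}$ is a family of functions in $\cP_1^\perp$, one for each cell of level $\ell$. These are the rescaled local shapes of the target, with their affine parts removed.

For $1\le\ell<L$ let $Z_\ell\subset\cP_1^\perp$ be a finite-dimensional space, and let $\varepsilon_\ell$ and $\kappa_\ell<\infty$ satisfy
\begin{equation}\label{eq:sat}
\varepsilon_\ell=\dist(u_{>\ell},H_\ell\otimes Z_\ell),\qquad
\|f\|\le\kappa_\ell\|P_{G_{\ell+1}}f\|\quad\text{for all }f\in Z_\ell .
\end{equation}
The number $\varepsilon_\ell$ measures how well $Z_\ell$ describes the local shapes. The inequality says that one refinement captures a fixed fraction of each shape in $Z_\ell$, as in the saturation assumption for adaptive finite elements. The spaces $Z_\ell$ appear only in the analysis, and the training does not know them.

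A \emph{second-order critical point} is a point where the gradient vanishes and the Hessian is positive semidefinite. Every local minimiser is such a point.

\begin{theorem}\label{thm:main}
Let $u\in L_2$, and let \eqref{eq:sat} hold with $\dim Z_\ell\le r$. At every second-order critical point of $\cL$,
\begin{equation}\label{eq:main}
\|u-y\|^2\le\dist(u,S_L)^2+\sum_{\ell=1}^{L-1}(1+4\kappa_\ell^2)\,\varepsilon_\ell^2 .
\end{equation}
In particular, if all $\varepsilon_\ell$ vanish, then every such point is a global minimiser and $y=P_{S_L}u$.
\end{theorem}

The first term is the error of the best piecewise affine function on the finest mesh, which has up to $2N^L$ free coefficients. Observe that the constants $\kappa_\ell$ are not multiplied together.

\subsection{The error lost in each layer}

Let $U_\ell\subset H_\ell$ be the span of the components of $a_\ell$. Let $\widehat U_\ell\subset H_\ell$ be the span of the products of an element of $U_{\ell-1}$ with a function of $i_\ell$. Then $U_\ell\subset\widehat U_\ell$. Layer $\ell$ could pass on any functions in $\widehat U_\ell$, and it keeps those in $U_\ell$. Put
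\[
Q_\ell=P_{\widehat U_\ell}-P_{U_\ell},\qquad \eta_\ell=\|(Q_\ell\otimes P_{G_{\ell+1}})\,u_{>\ell}\| .
\]
The number $\eta_\ell$ is the effect of the discarded functions on the next scale only. The next lemma shows that it controls their effect on all finer scales.

\begin{lemma}\label{lem:err}
Let \eqref{eq:sat} hold, and let $g_1,\dots,g_L$ minimise $\cL$ for the given matrices $A_\ell$. Then
\[
\|u-y\|^2\le\dist(u,S_L)^2+\sum_{\ell=1}^{L-1}\big(\varepsilon_\ell^2+\kappa_\ell^2(\eta_\ell+\varepsilon_\ell)^2\big).
\]
\end{lemma}

\begin{proof}
Let $P_\ell$ project $L_2$ onto $U_\ell\otimes L_2$, so that $P_0=I$. A function of $z_{\ell-1}$ is the same as a function of $(i_\ell,z_\ell)$. The range of $P_{\ell-1}$ is therefore $\widehat U_\ell\otimes L_2$. Hence the $P_\ell$ decrease, and the operators $P_{\ell-1}-P_\ell=Q_\ell\otimes I$ are mutually orthogonal projections.

As $g_j$ varies, $y_j$ ranges over $U_{j-1}\otimes G_j$. Optimality and \eqref{eq:detail} give $y_j=P_{j-1}u_j$, so that $u_j-y_j=\sum_{\ell<j}(Q_\ell\otimes I)u_j$. Consequently
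\begin{equation}\label{eq:split}
\|u-y\|^2-\dist(u,S_L)^2=\sum_{\ell=1}^{L-1}\sum_{j=\ell+1}^L\|(Q_\ell\otimes I)u_j\|^2\le\sum_{\ell=1}^{L-1}\|(Q_\ell\otimes I)u_{>\ell}\|^2 .
\end{equation}
For the inequality, note that the $u_j$ with $j>\ell$ are obtained from $u_{>\ell}$ by mutually orthogonal projections which act on the second factor of $H_\ell\otimes L_2$. These commute with $Q_\ell\otimes I$.

Now write $u_{>\ell}=w+e$, where $w\in H_\ell\otimes Z_\ell$, $e\in H_\ell\otimes Z_\ell^\perp$ and $\|e\|=\varepsilon_\ell$. The operator $Q_\ell\otimes I$ preserves both of these spaces. Expanding in an orthonormal basis of $H_\ell$ and applying \eqref{eq:sat} to each coefficient, we find
\[
\|(Q_\ell\otimes I)w\|\le\kappa_\ell\|(Q_\ell\otimes P_{G_{\ell+1}})w\|\le\kappa_\ell(\eta_\ell+\varepsilon_\ell).
\]
Thus $\|(Q_\ell\otimes I)u_{>\ell}\|^2\le\kappa_\ell^2(\eta_\ell+\varep_\ell)^2+\varepsilon_\ell^2$, where $\varep_\ell$ denotes $\varepsilon_\ell$. We substitute this into \eqref{eq:split}.
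\end{proof}

\subsection{Two neighbouring layers}

The following fact goes back to Baldi and Hornik \cite{BH}. We include a proof because we need it with no rank or genericity assumption.

\begin{lemma}\label{lem:mat}
Let $F$ be a real matrix, and let $U$ and $V$ have $r$ columns. If $(U,V)$ is a second-order critical point of $\|UV^T-F\|^2$, then $UV^T$ is a best approximation to $F$ of rank at most $r$.
\end{lemma}

\begin{proof}
Put $X=UV^T$ and $R=F-X$, and assume that $R\ne0$. Since the gradient vanishes, $RV=0$ and $U^TR=0$. Let $\sigma>0$ be the largest singular value of $R$, with left and right unit singular vectors $p$ and $q$. These are orthogonal to the ranges of $U$ and $V$ respectively. For $b,c\in\R^r$, the coefficient of $t^2$ in the objective at $(U+tpb^T,V+tqc^T)$ is
\begin{equation}\label{eq:second}
|Vb|^2+|Uc|^2-2\sigma\,b\cdot c\ \ge0 .
\end{equation}
If $Uc=0$ for some $c\neq0$, then taking $b$ to be a small positive multiple of $c$ contradicts \eqref{eq:second}. So $U$, and likewise $V$, has rank $r$, and $X^+=(V^+)^TU^+$.

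Let $\sigma'$ be the smallest positive singular value of $X$, with singular vectors $p'$ and $q'$. For $b=V^+q'$ and $c=U^+p'$, inequality \eqref{eq:second} reads $2-2\sigma/\sigma'\ge0$. Hence $\sigma\le\sigma'$. As $X$ and $R$ have orthogonal row spaces and orthogonal column spaces, $X$ consists of the $r$ leading terms of a singular value decomposition of $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The loss is convex in $(g_1,\dots,g_L)$, so Lemma~\ref{lem:err} applies at any critical point. It suffices to show that $\eta_\ell\le\varepsilon_\ell$.

Define $v_{L-1}=g_L$ and, for $1\le\ell<L-1$,
\begin{equation}\label{eq:v}
v_\ell(z)=g_{\ell+1}(z)+A_{\ell+1}(i)^Tv_{\ell+1}(\tau_{\ell+1}(z))\qquad\text{on cell $i$ of }\Delta_{\ell+1}.
\end{equation}
By induction the components of $v_\ell$ lie in $\cP_1^\perp$, and
\[
X:=y_{\ell+1}+\dots+y_L=a_\ell\cdot v_\ell(z_\ell).
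\]
Let $\widehat V_\ell\subset\cP_1^\perp$ be spanned by $G_{\ell+1}$ and, if $\ell<L-1$, by the restrictions of the components of $v_{\ell+1}\circ\tau_{\ell+1}$ to single cells of $\Delta_{\ell+1}$.

Fix $\ell$, and vary only $A_\ell$, $g_{\ell+1}$ and, if it is present, $A_{\ell+1}$. This leaves $y_1,\dots,y_\ell$, $\widehat U_\ell$ and $\widehat V_\ell$ unchanged. The map from the varied weights to $(a_\ell,v_\ell)$ is linear, and it is onto $(\widehat U_\ell)^r\times(\widehat V_\ell)^r$. Moreover,
\[
2\cL=\|X-F\|^2+\text{constant},\qquad F=(P_{\widehat U_\ell}\otimes P_{\widehat V_\ell})\,u_{>\ell}.
\]
A linear surjection carries a second-order critical point of the composed function to one of the outer function. In orthonormal bases of $\widehat U_\ell$ and $\widehat V_\ell$ we are therefore in the setting of Lemma~\ref{lem:mat}, and $X$ is a best approximation to $F$ of rank at most $r$.

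Let $w$ be the projection of $u_{>\ell}$ onto $H_\ell\otimes Z_\ell$. Then $(P_{\widehat U_\ell}\otimes P_{\widehat V_\ell})w$ has rank at most $r$ and lies within $\varepsilon_\ell$ of $F$. Hence $\|F-X\|\le\varepsilon_\ell$. Finally, $(Q_\ell\otimes I)X=0$ and $G_{\ell+1}\subset\widehat V_\ell$, so that
\[
\eta_\ell=\|(Q_\ell\otimes P_{G_{\ell+1}})(F-X)\|\le\varepsilon_\ell. \qedhere
\]
\end{proof}

\begin{example}[Saturation is needed]\label{ex:bad}
Let $L\ge3$, let every mesh be $\{0,\frac12,1\}$, and take the sawtooth $u=z_L-\frac12$. This is a deep spline with $r=1$, and it is orthogonal to $S_{L-1}$. Thus $\langle y,u\rangle=\langle y_L,u\rangle$ is homogeneous of degree $L$ in $\theta$. It follows that $\theta=0$ is a second-order critical point, with error $\|u\|$.
\end{example}

\section{Convergence of the gradient flow}\label{sec:flow}

\begin{theorem}\label{thm:flow}
Let $u\in L_2$. For every initial value, the flow $\dot\theta=-\nabla\cL(\theta)$ is bounded and converges. For almost every initial value its limit is a second-order critical point, and so satisfies \eqref{eq:main} for every choice of spaces allowed in Theorem~\ref{thm:main}.
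\end{theorem}

The loss is not coercive, so boundedness needs an argument. As for deep linear networks \cite{BRTW}, we use conserved quantities. With $A_L=0$, define for $1\le\ell<L$
\[
D_\ell=\sum_ip_{\ell,i}A_\ell(i)A_\ell(i)^T-\sum_ip_{\ell+1,i}A_{\ell+1}(i)^TA_{\ell+1}(i)-\int_0^1g_{\ell+1}g_{\ell+1}^T\,dz .
\]

\begin{lemma}\label{lem:bound}
There is a constant $C$, depending only on $r$ and $L$, such that
\[
\|\theta\|\le C\Big(\sum_{\ell=1}^{L-1}\|D_\ell\|^{1/2}+\sum_{\ell=1}^L\|y_\ell\|^{1/\ell}\Big).
\]
\end{lemma}

\begin{proof}
Expand $A_\ell(\cdot)$ in an orthonormal basis of the span of its entries, using the weights $p_{\ell,i}$. This gives at most $r^2$ matrix coefficients $A_{\ell,\mu}$. In the same way $g_\ell$ has at most $r$ vector coefficients $g_{\ell,\nu}$. In these terms
\[
D_\ell=\sum_\mu A_{\ell,\mu}A_{\ell,\mu}^T-\sum_\mu A_{\ell+1,\mu}^TA_{\ell+1,\mu}-\sum_\nu g_{\ell+1,\nu}g_{\ell+1,\nu}^T,
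\]
and by independence
\[
\|y_\ell\|^2=\sum_{\nu,\mu_1,\dots,\mu_{\ell-1}}\big(g_{\ell,\nu}^TA_{\ell-1,\mu_{\ell-1}}\cdots A_{1,\mu_1}\big)^2 .
\]
Both sides of the claimed inequality are thus continuous functions of a bounded number of coefficients. They are homogeneous of degree one and do not involve the meshes. By compactness it is enough to show that $\theta=0$ whenever all $D_\ell$ and $y_\ell$ vanish.

Let $R_\ell\subset\R^r$ be the span of the vectors $A_{\ell,\mu_\ell}\cdots A_{1,\mu_1}$. We claim that $R_\ell$ is the sum of the ranges of the $A_{\ell,\mu}$. This is clear for $\ell=1$. If it holds for $\ell$, then $D_\ell=0$ shows that every $A_{\ell+1,\mu}$ vanishes on $R_\ell^\perp$ and that every $g_{\ell+1,\nu}$ lies in $R_\ell$. The first statement gives the claim for $\ell+1$.

Now $y_{\ell+1}=0$ says that $g_{\ell+1,\nu}\perp R_\ell$, so $g_{\ell+1}=0$. Also $g_1=y_1=0$. Taking traces in $D_\ell=0$ then gives $\|A_1\|=\dots=\|A_L\|=0$.
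\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
For a symmetric matrix $S$, the function $y$ is unchanged by the substitution
\[
(A_\ell,\,A_{\ell+1},\,g_{\ell+1})\mapsto(e^{S}A_\ell,\,A_{\ell+1}e^{-S},\,e^{-S}g_{\ell+1}).
\]
Hence $\nabla\cL$ is orthogonal to $(SA_\ell,-A_{\ell+1}S,-Sg_{\ell+1})$, which is half the gradient of $\operatorname{tr}(SD_\ell)$. So each $D_\ell$ is constant along the flow. The loss decreases, so $\|y_\ell\|\le\|y\|$ stays bounded. By Lemma~\ref{lem:bound} the flow is bounded, and it exists for all positive times.

We now use two standard results. A bounded gradient trajectory of a real analytic function converges to a critical point \cite{Lo}. For a smooth gradient flow defined for all positive times, the initial values which converge to a critical point with a negative Hessian eigenvalue form a null set, whether or not the critical points are isolated \cite{BRTW}. Together these complete the proof.
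\end{proof}

\begin{corollary}[The ReLU NN]\label{cor:relu}
Let $u$ be continuous, and fix an initial value. For all sufficiently large $M$, the gradient flow of the quadrature loss $\cL^M$ of the network \eqref{eq:relu} coincides with the flow of Theorem~\ref{thm:flow} for the target $\Pi u$. At its limit,
\[
\|u-y^M\|\le\|\Pi u-y\|+\|u-\Pi u\|+\mathcal O(M^{-1/2}).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:relu} on an open ball containing the closure of the trajectory for the target $\Pi u$.
\end{proof}

\section{Conditioning of the training}\label{sec:cond}

\subsection{Slow convergence without preconditioning}

The norm on $\theta$ already contains the shallow preconditioning of \cite{A}, since the spline basis in each layer is orthonormal. Depth brings a further difficulty. The deep layers affect only very small components of $y$, and so they receive very small gradients.

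\begin{proposition}\label{prop:slow}
Fix $r$, $L$ and a non-affine $u\in C^2[0,1]$, and use uniform meshes with $N$ cells. Start the flow with all $g_\ell=0$ and with independent standard normal entries in all $A_\ell(i)$. There is $c>0$ such that, with probability tending to one as $N\to\infty$,
\[
\|u-y(\cdot,\theta(t))\|\ge cN^{-(2L-2)}\qquad\text{for }0\le t\le cN^{2L-2}.
\]
\end{proposition}

\begin{proof}
Constants in this proof are independent of $N$. Taylor's theorem gives $\dist(u,S_\ell)\sim N^{-2\ell}\|u''\|/\sqrt{720}$, so $\delta:=\|u_L\|$ is of exact order $N^{-(2L-2)}$. With probability tending to one $\|\theta(0)\|\le C$. Lemma~\ref{lem:bound} then gives $\|\theta(t)\|\le C$ for all $t$.

The weights $g_L$ and $A_{L-1}$ enter only through $y_L$, which is linear in each of them. Hence
\[
\frac d{dt}\|g_L\|^2=2\langle y_L,u_L-y_L\rangle\le\frac{\delta^2}2 ,
\]
and $\|g_L\|\le\delta\sqrt t$. By independence $\|y_L\|\le\|g_L\|\prod_{\ell<L}\|A_\ell\|$, so
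\[
\|\dot A_{L-1}\|\le C\|g_L\|\,\|u_L-y_L\|\le C\delta^2(1+t).
\]
Up to time $c_0/\delta$, the weight $A_{L-1}$ therefore moves by at most $C(c_0\delta+c_0^2)$.

Let $E_t\subset\R^N$ be the span of the entries of $A_{L-1}$ at time $t$, regarded as functions of $i_{L-1}$. At $t=0$ their Gram matrix tends to the identity in probability. For small $c_0$ it follows that $P_{E_t}$ and $P_{E_0}$ differ by at most $1/4$ in operator norm.

Let these projections act on the variable $i_{L-1}$. The space $E_0$ is uniformly distributed and has dimension at most $r^2$, so $\mathbb E\|P_{E_0}u_L\|^2\le r^2\delta^2/N$. With probability tending to one, $\|P_{E_t}u_L\|\le\delta/2$ throughout the time interval. Since $P_{E_t}y_L=y_L$, we obtain $\|u-y\|\ge\|u_L-y_L\|\ge\delta/2$.
\end{proof}

\subsection{Preconditioned training}

With $v_\ell$ as in \eqref{eq:v}, define the Gram matrices
\[
\Gamma_\ell=\int_0^1a_\ell a_\ell^T\,dx,\qquad \Lambda_\ell=\int_0^1v_\ell v_\ell^T\,dz .
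\]
They have size at most $r\times r$, and the recursions \eqref{eq:model} and \eqref{eq:v} give all of them in $\mathcal O(LNr^3)$ operations. The variables $a_{\ell-1}$, $i_\ell$ and $z_\ell$ are independent. Therefore the Hessian of $\cL$ in $A_\ell$ is the map $A(i)\mapsto\Lambda_\ell A(i)\Gamma_{\ell-1}$, and the Hessian in $g_\ell$ is $g\mapsto\Gamma_{\ell-1}g$. Each of the steps
\begin{align}
A_\ell(i)&\leftarrow A_\ell(i)-\Lambda_\ell^+\,(\nabla_{A_\ell}\cL)(i)\,\Gamma_{\ell-1}^+,\label{eq:stepA}\\
g_\ell&\leftarrow g_\ell-\Gamma_{\ell-1}^+\,\nabla_{g_\ell}\cL\label{eq:stepg}
\end{align}
thus minimises $\cL$ exactly in its own variables. This is the Kronecker factored preconditioner of Martens and Grosse \cite{MG}, which the folds make exact for each layer. We use it as follows.

\begin{enumerate}
\item Set $g_1=0$ and all $A_\ell=0$. For $\ell\ge2$, draw the components of $g_\ell$ as independent standard Gaussian vectors in $G_\ell$.
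\item For $\ell=1,\dots,L-1$ in turn, take the step \eqref{eq:stepA}.
\item Take the step \eqref{eq:stepg} in all layers at once.
\end{enumerate}

\begin{theorem}\label{thm:pre}
Let $u\in L_2$, and let \eqref{eq:sat} hold with $2\dim Z_\ell+1\le r$. After these $L$ steps,
\[
\mathbb E\|u-y\|^2\le\dist(u,S_L)^2+\sum_{\ell=1}^{L-1}(1+6\kappa_\ell^2)\,\varepsilon_\ell^2 .
\]
\end{theorem}

\begin{proof}
We show that each step \eqref{eq:stepA} acts as the randomised range finder of Halko, Martinsson and Tropp \cite{HMT}, and we repeat their estimate.

When $A_\ell$ is updated, the later matrices are still zero, so $v_\ell=g_{\ell+1}$. Write $F=(P_{\widehat U_\ell}\otimes P_{G_{\ell+1}})u_{>\ell}$ as a matrix in orthonormal bases. Let $\Omega$ be the Gaussian matrix whose $r$ columns are the components of $g_{\ell+1}$. It is independent of $F$. After the step, $a_\ell\cdot g_{\ell+1}$ is represented by $F\Omega\Omega^+$. Hence $U_\ell$ contains the range of $F\Omega$, and later steps do not change $U_\ell$.

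Let $s=\dim Z_\ell$, which is at most $\dim G_{\ell+1}$ by \eqref{eq:sat}. If $s=0$ then $\eta_\ell\le\varepsilon_\ell$. Otherwise let $V$ contain $s$ leading right singular vectors of $F$, and put $F_2=F-FVV^T$ and $\Omega_1=V^T\Omega$. As in the proof of Theorem~\ref{thm:main}, $\|F_2\|\le\varepsilon_\ell$. Almost surely $\Omega_1\Omega_1^+=I$, and then
\[
\eta_\ell^2\le\|F-F\Omega\Omega_1^+V^T\|^2=\|F_2\|^2+\|F_2\Omega\Omega_1^+\|^2 .
\]
Given $F$, the matrices $F_2\Omega$ and $\Omega_1$ are independent. The mean of an inverse Wishart matrix gives $\mathbb E\|\Omega_1^+\|^2=s/(r-s-1)\le1$. Thus $\mathbb E\eta_\ell^2\le2\varepsilon_\ell^2$.

The last step makes all $g_\ell$ optimal, because the $y_\ell$ are orthogonal. The result follows from Lemma~\ref{lem:err} and $(1+\sqrt2)^2<6$.
\end{proof}

By Lemma~\ref{lem:relu}, for each draw and all sufficiently large $M$, the same steps applied to $\cL^M$ give the iterates for the target $\Pi u$.

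\section{Accuracy of the trained networks}\label{sec:rates}

\subsection{Smooth and singular targets}

Recall that $E_j(u)$ is the distance from $u$ to the piecewise polynomials of degree at most $j$ on $\Delta_1$.

\begin{theorem}\label{thm:spline}
Let $u\in L_2$ and $m\ge2$. Let $\Delta_1$ be arbitrary, and let the cells of $\Delta_2,\dots,\Delta_L$ have length at most $h\le1/(2m^2)$. If $r\ge m-1$, then \eqref{eq:intro} holds at every second-order critical point of $\cL$. If $r\ge2m-1$, it also holds for the root mean square error of the preconditioned method.
\end{theorem}

\begin{proof}
On an interval $J$, repeated use of the Poincar\'e inequality gives
\begin{equation}\label{eq:poinc}
\dist_{L_2(J)}(f,\cP_{j-1})\le(|J|/\pi)^j\|f^{(j)}\|_{L_2(J)} .
\end{equation}
For $f\in\cP_m$ we have the inverse inequality $\|f'\|\le2\sqrt3\,m^2\|f\|$ on $[0,1]$; see \cite{S}. On any mesh with cells of length at most $\rho$, the distance from $f$ to the piecewise affine functions is therefore at most
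\begin{equation}\label{eq:markov}
12\pi^{-2}m^4\rho^2\,\dist(f,\cP_1).
\end{equation}

Take $Z_\ell=\cP_m\ominus\cP_1$, which has dimension $m-1$. Then $\varepsilon_\ell\le E_m(u)$. By \eqref{eq:markov} with $\rho=h$, condition \eqref{eq:sat} holds with $\kappa_\ell^2=(1-9/\pi^4)^{-1}$, so that $1+6\kappa_\ell^2\le8$.

Next let $q$ be the projection of $u$ onto the piecewise polynomials of degree at most $m$ on $\Delta_1$. Then $\dist(q,S_1)\le E_1(u)$. Applying \eqref{eq:markov} with $\rho=h^{L-1}$ on each rescaled cell of $\Delta_1$ gives
\[
\dist(u,S_L)\le E_m(u)+2m^4h^{2L-2}E_1(u).
\]
We now use Theorem~\ref{thm:main} or Theorem~\ref{thm:pre}, and $1+\sqrt{8(L-1)}\le3\sqrt L$.
\end{proof}

\begin{corollary}\label{cor:rates}
Let $r=2L-2$, so that $W=(4L-2)N$. For almost every initial value, the limit of the gradient flow has the following accuracy.
\begin{enumerate}
\item[(a)] If $u\in H^{2L}(0,1)$, $N\ge16L^2$ and all cells have length at most $2/N$, then $\|u-y\|\le C_L\|u\|_{H^{2L}}W^{-2L}$.
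\item[(b)] Let $u=x^\alpha$ with $0<\alpha<1$, and let $N$ and the inner meshes be as in (a). If $k_{1,i}=(i/N)^\gamma$ with $\gamma>4L/(2\alpha+1)$, then $\|u-y\|\le C_{L,\alpha,\gamma}W^{-2L}$.
\item[(c)] If $u$ is analytic in a neighbourhood of $[0,1]$ and all meshes are uniform with $N=8L^2$ cells, then $W\le32L^3$ and $\|u-y\|\le(C_u/L)^{2L}$.
\end{enumerate}
With other constants, the error bounds also hold for the ReLU NN trained on $\cL^M$ with sufficiently large gain. They hold in root mean square for the preconditioned method with $r=4L-3$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:spline} with $m=2L-1$. Part (a) follows from \eqref{eq:poinc}. So does part (c), using $\|u^{(j)}\|\le C^{j+1}j!$.

In part (b), $u$ has squared norm at most $N^{-\gamma(2\alpha+1)}$ on the first cell. For $i\ge2$, cell $i$ has length $\mathcal O(k_{1,i}/i)$, and $x$ is comparable to $k_{1,i}$ on it. For $j\le2L$, \eqref{eq:poinc} gives
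\[
E_{j-1}(u)^2\le C\sum_{i=1}^Ni^{-2j-1}(i/N)^{\gamma(2\alpha+1)}\le CN^{-2j}.
\]

For the ReLU NN we use Corollary~\ref{cor:relu}. Replacing $u$ by $\Pi u$ changes the right side of \eqref{eq:intro} by at most $(1+3\sqrt L)\|u-\Pi u\|$. On a cell $J$ of level $L$ the interpolation error is at most $C|J|^2\|u''\|_{L_2(J)}$, which has the required order in each case. On the first cell of $\Delta_1$ in (b) we use instead that $\Pi$ is bounded in the maximum norm.
\end{proof}

The mesh in (b) equidistributes the monitor function $x^{1/\gamma-1}$. This case includes the test function $x^{2/3}$ of \cite{A}.

The order in (a) and (b) is optimal among all ReLU NNs of depth $L$, by the usual count of pieces (compare \cite{Y}). A non-affine target has $|u''|\ge c>0$ on some interval. Any network of width $W$ divides this interval into at most $(W+1)^L$ pieces $J$ on which it is affine. Its squared error is therefore at least $c^2\sum_J|J|^5/720\ge c'(W+1)^{-4L}$.

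\subsection{Self-similar targets at fixed width}

The same training finds local shapes which are not polynomials.

\begin{example}\label{ex:tak}
Let every mesh be $\{0,\frac12,1\}$ and let every fold be the tent map $1-|2z-1|$, so that $z_\ell$ and $i_\ell$ are defined for all $\ell\ge1$. Take $r=1$, so that $W=8$. For $0<\lambda<1$ and arbitrary signs $s_j:\{1,2\}\to\{\pm1\}$, let
\[
u=\sum_{\ell=1}^\infty\lambda^\ell\,s_1(i_1)\cdots s_{\ell-1}(i_{\ell-1})\,\big(z_\ell-\tfrac12\big).
\]
Term $\ell$ is $u_\ell$, and it has norm $\lambda^\ell/\sqrt{12}$. Each $u_{>\ell}$ is the product of $s_1\cdots s_\ell$ with a single function of $z_\ell$. Taking $Z_\ell$ to be the span of this function gives $\varepsilon_\ell=0$ and $\kappa_\ell^2=1/(1-\lambda^2)$. From almost every initial value, the flow therefore converges to a global minimiser of $\cL$, with
\[
\|u-y\|=\frac{\lambda^{L+1}}{\sqrt{12(1-\lambda^2)}} .
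\]
If all signs are positive then, up to an additive constant, $\lambda=\frac14$ gives $x(1-x)$ and $\lambda=\frac12$ gives the Takagi function. In the first case the flow recovers the expansion of Yarotsky \cite{Y}.
\end{example}

This error is exponentially small in the number of weights, which is impossible for a method that trains linear coefficients on fixed features. Indeed, the family contains $2^j$ targets whose components $u_{j+1}$ are mutually orthogonal. A linear space of dimension at most $2^{j-1}$ lies at distance at least $\lambda^{j+1}/\sqrt{24}$ from one of them. So the hidden layers must adapt to the target, and the result cannot be obtained by linearising the network at its initial weights.

\section{Generalisations}\label{sec:gen}

\subsection{Combined training}

The second method of \cite{A} moves the knots and the weights together, with an equidistribution penalty. For the deep spline this also converges. Give each mesh $N$ cells, whose lengths are variables that sum to one. Express $\theta$ in orthonormal bases which depend analytically on these lengths, as given by the Gram--Schmidt process. For $\beta>0$ put
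\[
\cL_{\rm comb}(p,\theta)=\cL(p,\theta)+\beta\sum_{\ell,i}(Np_{\ell,i}-1)^2 .
\]

\begin{proposition}
Let $u$ be analytic in a neighbourhood of $[0,1]$, and let $r=2L-2$ and $N\ge16L^2$. For almost every initial value with $\cL_{\rm comb}<\beta/4$, the gradient flow of $\cL_{\rm comb}$ in $(p,\theta)$ converges. Its limit satisfies the bound in Corollary~\ref{cor:rates}(a).
\end{proposition}

\begin{proof}
The loss decreases, so $\frac12<Np_{\ell,i}<\frac32$ at all times. The substitution in the proof of Theorem~\ref{thm:flow} does not involve $p$, so each $D_\ell$ is still conserved. The constant in Lemma~\ref{lem:bound} is independent of the meshes, and hence the flow is bounded. As $\cL_{\rm comb}$ is analytic, almost every trajectory converges to a second-order critical point, as before. This point is also second-order critical in $\theta$ alone, and Theorem~\ref{thm:spline} applies.
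\end{proof}

\subsection{Higher dimensions}

The proofs of Theorems~\ref{thm:main}, \ref{thm:flow} and~\ref{thm:pre} use the geometry only through the independence of $i_1,\dots,i_\ell,z_\ell$ and the identities \eqref{eq:tensor} and \eqref{eq:detail}. These theorems therefore hold unchanged for deep splines on $[0,1]^d$, if each coordinate is folded separately and the cells are boxes. We do not claim that the resulting rates are optimal when $d>1$.

\section{Conclusions}\label{sec:conc}

Separating the breakpoints from the weights remains effective at every depth. The folds make the cell indices of different layers independent. As a result, each pair of neighbouring layers poses a matrix approximation problem, and each single layer has an exact Kronecker preconditioner. Under the saturation condition, optimality in these local problems forces the whole network to be accurate. Gradient flow then reaches the best possible order for smooth targets, and preconditioning reaches it in $L$ steps.

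There are three main limitations. The weights are confined to the family \eqref{eq:relu}, which needs a large gain, and the analysis is in exact arithmetic. The quadrature loss uses two points in each of the finest cells, so that a gradient evaluation costs at least as much as it does for a linear spline on the same mesh. Finally, we have given only a lower bound for the time taken by the flow without preconditioning. Natural next questions are (i) whether a moderate gain suffices, (ii) whether the number of samples can be made comparable to the number of weights, and (iii) whether Theorem~\ref{thm:main} extends to the losses used for differential equations.

\end{document}
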